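# Weak Convergence for Modified Generalized α-Nonexpansive Mappings without Opial's Condition: $L^p$ Spaces and a Uniformly Convex Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study whether Opial's condition can be removed from the weak convergence theorem of Akutsah, Mebawondu, Pillay, Narain and Igiri. That theorem concerns a three-step process for two modified generalized α-nonexpansive mappings with a common fixed point. For control sequences bounded away from 0 and 1, we prove weak convergence in every closed subspace of $L^p$, $1<p<\infty$, for all $\alpha\in[0,1)$. The same holds for mappings with condition (E). For each $\alpha\in(0,1)$, we then construct a uniformly convex space isomorphic to $\ell_2$ and two generalized α-nonexpansive mappings with a common fixed point for which the process, with all controls equal to $1/2$, does not converge weakly. No such example exists for $\alpha=0$.

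2020 *Mathematics Subject Classification.* 47H09, 47J25, 46B20.

*Key words and phrases.* Generalized α-nonexpansive mapping, Condition (E), Opial's condition, Iterative scheme, Young measure.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. For $T:C\to C$, we write $F(T)$ for the set of solutions of $Tx=x$. Weak convergence of an iterative process to such a solution is usually derived from *Opial's condition* [14]: if $x_n\rightharpoonup x$ and $y\ne x$, then $\liminf\|x_n-x\|<\liminf\|x_n-y\|$. This condition fails in $L^p[0,1]$ for $1<p<\infty$, $p\neq2$. For nonexpansive mappings in uniformly convex spaces, Reich [16] replaced it by Fréchet differentiability of the norm. The Kadec–Klee property of the dual also suffices [6].

In 2008, Suzuki [19] introduced condition (C). In 2011, García-Falset, Llorens-Fuster and Suzuki [7] extended it to condition $(C_\lambda)$ and to *condition (E)*. The latter requires that, for some $\mu\ge1$,
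$$\|x-Ty\|\le\mu\|x-Tx\|+\|x-y\|,\qquad x,y\in C.$$
In 2017, Pant and Shukla [15] introduced generalized α-nonexpansive mappings. In 2023, Akutsah et al. [1] called $T$ *modified generalized α-nonexpansive*, where $\alpha\in[0,1)$, if there is $\beta\in[0,1)$ such that $(1-\beta)\|x-Tx\|\le\|x-y\|$ implies
$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|.\tag{1.1}$$
The case $\beta=\frac12$ is the class of [15]. The case $\alpha=0$ is condition $(C_{1-\beta})$, and $(C_{1/2})$ is condition (C).

For two such mappings and $x_0\in C$, they considered the process
$$\begin{cases}z_n=(1-\gamma_n)x_n+\gamma_nTx_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)Sz_n,\\ x_{n+1}=\beta_nSz_n+(1-\beta_n)Ty_n.\end{cases}\tag{1.2}$$
Their main result [1, Theorem 4.3] asserts weak convergence to a common fixed point, provided that one exists and that $X$ is uniformly convex and satisfies Opial's condition.

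**Remark 1.1.** The controls must be restricted. If $C=\mathbb R$, $T=0$, $S=I$, $x_0=1$ and $\gamma_n=1-\beta_n=2^{-n-1}$, then $\{x_n\}$ has a nonzero limit. The proof in [1] tacitly keeps the controls away from the endpoints. We assume that, for some $0<a\le b<1$,
$$\alpha_n,\gamma_n\in[a,b],\qquad\beta_n\in[0,b].\tag{1.3}$$

The closest result without Opial's condition is due to Khan and Suzuki [11]. They proved weak convergence of the Krasnosel'skii iteration under condition (C) in uniformly convex spaces whose duals have the Kadec–Klee property. Khan and Karahan [10] state an analogue for a Reich–Suzuki type condition. The method is Reich's, and it rests on the fact that the distance between two orbits does not increase. Neither (1.1) with $\alpha>0$ nor condition (E) provides this.

**Remark 1.2.** Two questions arise. Does the theorem of [1] hold in $L^p$? Does it hold in every uniformly convex space?

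The purpose of this paper is to answer both questions. Under (1.3) and $F(T)\cap F(S)\neq\emptyset$, we obtain the following.

1. In every closed subspace of $L^p$, $1<p<\infty$, the process (1.2) converges weakly for all $\alpha,\beta\in[0,1)$, and also for all mappings with condition (E) (Theorem 4.3). The proof does not compare orbits.
2. For every $\alpha\in(0,1)$, weak convergence fails for some pair of generalized α-nonexpansive mappings in a uniformly convex space isomorphic to $\ell_2$, with all controls equal to $\frac12$ (Theorem 5.1).

These are our main results. We also show that $\alpha>0$ is necessary in the second one (Theorem 4.5). Thus Opial's condition can simply be deleted if and only if $\alpha=0$.

## 2. Preliminaries

A sequence $\{v_n\}$ in $C$ is an *approximate fixed point sequence* (a.f.p.s.) for $T$ if $\|v_n-Tv_n\|\to0$. The modulus of convexity of $X$ is denoted by $\delta_X$.

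**Lemma 2.1** ([17]). *Let $X$ be uniformly convex.*

(i) *If $t_n\in[a,b]\subset(0,1)$, $\limsup\|u_n\|\le c$, $\limsup\|v_n\|\le c$ and $\|t_nu_n+(1-t_n)v_n\|\to c$, then $u_n-v_n\to0$.*

(ii) *If $t\in(0,1)$, $\|u_n-v_n\|\to d$, $\limsup\|w_n-u_n\|\le(1-t)d$ and $\limsup\|w_n-v_n\|\le td$, then $w_n-tu_n-(1-t)v_n\to0$.*

Part (ii) is part (i) applied to $(w_n-v_n)/t$ and $(u_n-w_n)/(1-t)$.

**Lemma 2.2** (Young measures, [3]). *Every bounded sequence in $L^p[0,1]$, $1<p<\infty$, has a subsequence $\{u_n\}$ with the following property. There is a measurable family $(\mu_\omega)$ of probability measures on $\mathbb R$ such that $\iint|s|^p\,d\mu_\omega(s)\,d\omega<\infty$ and*
$$\int\Phi(\omega,u_n(\omega))\,d\omega\to\iint\Phi(\omega,s)\,d\mu_\omega(s)\,d\omega$$
*for every Carathéodory function $\Phi$ for which $\{\Phi(\cdot,u_n(\cdot))\}$ is uniformly integrable.*

**Lemma 2.3** (see [20]). *Let $0<r\le2$, and let $\mu,\nu$ be probability measures on $\mathbb R$ with finite moments of order $\max\{1,r\}$. Let $U,U'\sim\mu$ and $V,V'\sim\nu$ be independent. Then*
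$$\mathcal E_r(\mu,\nu):=2\mathbb E|U-V|^r-\mathbb E|U-U'|^r-\mathbb E|V-V'|^r\ge0,$$
*and equality implies $\mathbb EU=\mathbb EV$.*

Indeed, $\mathcal E_2=2(\mathbb EU-\mathbb EV)^2$. For $r<2$, $\mathcal E_r$ is a positive multiple of $\int|\hat\mu(t)-\hat\nu(t)|^2|t|^{-1-r}dt$.

**Lemma 2.4** ([4, 8, 9]). *Let $\{u_n\}$ be weakly null in a uniformly convex space. There are an infinite set $M\subset\mathbb N$ and constants $c>0$, $s>1$ such that $\|\sum_{n\in A}u_n\|\le c|A|^{1/s}$ for every finite $A\subset M$.*

This is clear if a subsequence is norm null. Otherwise one selects a seminormalized basic subsequence [4] and applies the upper $\ell_s$-estimate of [8, 9].

## 3. Modified Generalized α-Nonexpansive Mappings

In this section and the next, $X$ is uniformly convex and $C\subset X$ is nonempty, closed and convex. We use a two-sequence version of the inequality in condition (L) of [13].

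**Definition 3.1.** A mapping $T:C\to C$ satisfies *condition (Q)* if
$$\limsup_{n\to\infty}\big(\|v_n-Tw_n\|-\|v_n-w_n\|\big)\le0$$
whenever $\{v_n\},\{w_n\}$ are bounded sequences in $C$ and $\{v_n\}$ is an a.f.p.s. for $T$.

Condition (E) implies (Q). Constant sequences show that (Q) implies $\|Tx-q\|\le\|x-q\|$ for $q\in F(T)$. For sequences as in the definition, (Q) also gives
$$\limsup\|w_n-Tw_n\|\le2\limsup\|v_n-w_n\|.\tag{3.1}$$

**Proposition 3.2.** *Every modified generalized α-nonexpansive mapping $T:C\to C$ with a fixed point satisfies (Q).*

*Proof.* By (1.1) and the triangle inequality,
$$\|x-Ty\|\le\frac{1+\alpha}{1-\alpha}\|x-Tx\|+\|x-y\|\quad\text{whenever }\|x-Tx\|\le\|x-y\|.\tag{3.2}$$
Fix $q\in F(T)$. Then $\|Ty-q\|\le\|y-q\|$ for all $y\in C$. Let $\{v_n\},\{w_n\}$ be as in Definition 3.1. Passing to subsequences, we may assume that $\|v_n-w_n\|\to c$ and $\|v_n-q\|\to d$.

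If $c>0$, then (3.2) gives the claim. If $c=d=0$, then $v_n$, $w_n$ and $Tw_n$ all tend to $q$.

Let $c=0<d$. Fix $t\in(0,1)$ and put $u_n=(1-t)v_n+tq$. By (3.2),
$$\limsup\|Tu_n-v_n\|\le td,\qquad\limsup\|Tu_n-q\|\le(1-t)d.$$
So $\{u_n\}$ is an a.f.p.s. by Lemma 2.1(ii). Since $\|u_n-w_n\|\to td>0$, (3.2) gives $\limsup\|u_n-Tw_n\|\le td$. Hence $\limsup\|v_n-Tw_n\|\le2td$, and we let $t\to0$. □

The next lemma adapts Browder's demiclosedness principle [5]. Versions for generalized nonexpansive mappings appear in [10, 11, 18].

**Lemma 3.3.** *Let $T:C\to C$ satisfy (Q).*

(i) *The bounded a.f.p.s. for $T$ form a convex set.*

(ii) *If an a.f.p.s. converges weakly to $x$, then $Tx=x$.*

*Proof.* (i) Let $\{u_n\},\{v_n\}$ be bounded a.f.p.s., $t\in(0,1)$ and $w_n=tu_n+(1-t)v_n$. Along any subsequence on which $\|u_n-v_n\|$ converges, (Q) and Lemma 2.1(ii) give $Tw_n-w_n\to0$.

(ii) Let $\mathcal B$ be the set of a.f.p.s. converging weakly to $x$, and let $\rho$ be the infimum of $\limsup\|v_n-x\|$ over $\mathcal B$. Since $\mathcal B$ is stable under taking subsequences, $\liminf\|v_n-x\|\ge\rho$ for each of its members.

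Suppose that $\rho>0$. Take $r\in(\rho,2\rho)$ and $\{v_n\}\in\mathcal B$ with $\|v_n-x\|\le r$. By weak lower semicontinuity of the norm, we may pass to a subsequence with $\|v_n-v_{n+1}\|\ge\rho/2$. By (i), $\{(v_n+v_{n+1})/2\}\in\mathcal B$, so $\rho\le r(1-\delta_X(1/4))$. This is false for $r$ close to $\rho$. Thus $\rho=0$, and (3.1) with $w_n=x$ gives $Tx=x$. □

## 4. Convergence Results

Write $F=F(T)\cap F(S)$, and let $\mathcal A$ be the set of bounded sequences that are a.f.p.s. for both $T$ and $S$. Let $G_n:C\to C$ be the $n$-th step of (1.2), so that $x_{n+1}=G_nx_n$.

**Lemma 4.1.** *Let $T,S:C\to C$ satisfy (Q), let $F\ne\emptyset$, and assume (1.3). Then $\{\|x_n-q\|\}$ is nonincreasing for each $q\in F$, the sequences $\{x_n\},\{y_n\},\{z_n\}$ belong to $\mathcal A$, and all weak cluster points of $\{x_n\}$ lie in $F$. Moreover,*
$$\limsup_{j\to\infty}\big(\|G_nw_j-v_j\|-\|w_j-v_j\|\big)\le0\tag{4.1}$$
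*for every $n$, every $\{v_j\}\in\mathcal A$ and every bounded $\{w_j\}\subset C$.*

*Proof.* For $q\in F$ we have $\|y_n-q\|\le\|z_n-q\|\le\|x_n-q\|$ and
$$\|x_{n+1}-q\|\le\beta_n\|x_n-q\|+(1-\beta_n)\|y_n-q\|.$$
So $\|x_n-q\|$ is nonincreasing. Since $\beta_n\le b$, the three distances have the same limit. Lemma 2.1(i) gives $x_n-Tx_n\to0$ and $z_n-Sz_n\to0$. Hence $z_n-x_n\to0$ and $y_n-z_n\to0$, and by (3.1) all three sequences belong to $\mathcal A$. Lemma 3.3(ii) applies to the weak cluster points. Finally, (4.1) follows by using (Q) and the convexity of the norm in each line of (1.2). □

The next lemma replaces Opial's condition in $L^p$. The description of limits of norms by random measures goes back to Aldous [2] and Krivine and Maurey [12]. We differentiate the resulting identity until the exponent falls in the range of Lemma 2.3.

**Lemma 4.2.** *Let $\{x_n\}$ be a bounded sequence in an $L^p$ space, $1<p<\infty$. Suppose that*
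$$\limsup_{m_1,\dots,m_l\to\infty}\Big(\Big\|x_{n+1}-\sum_{i=1}^lt_ix_{m_i}\Big\|-\Big\|x_n-\sum_{i=1}^lt_ix_{m_i}\Big\|\Big)\le0\tag{4.2}$$
*for all $n,l$ and all $t_1,\dots,t_l\ge0$ with sum $1$. Then $\{x_n\}$ converges weakly.*

*Proof.* Separable subspaces of $L^p$ spaces embed linearly and isometrically in $L^p[0,1]$, so we work there. Let $u_n\rightharpoonup f$ and $v_n\rightharpoonup g$ be subsequences of $\{x_n\}$. We must show that $f=g$. We may assume that their norms converge and that they generate families $(\mu_\omega)$ and $(\nu_\omega)$ as in Lemma 2.2. The means of $\mu_\omega$ and $\nu_\omega$ are $f(\omega)$ and $g(\omega)$.

On a product probability space $[0,1]\times\Omega'$, take random variables $U_i,V_i$, $i\ge0$, which, given $\omega\in[0,1]$, are independent with laws $\mu_\omega$ and $\nu_\omega$, respectively. Write $\mathbb E_\omega$ for conditional expectation given $\omega$. Put
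$$\kappa_u=\lim\|u_n\|^p-\mathbb E|U_0|^p,\qquad\kappa_v=\lim\|v_n\|^p-\mathbb E|V_0|^p.$$

*Step 1.* If $Y\in L^p$ is conditionally independent of $U_i$ and $c\in\mathbb R$, then
$$\lim_n\mathbb E|Y+cu_n|^p=\mathbb E|Y+cU_i|^p+|c|^p\kappa_u.\tag{4.3}$$
To see this, apply Lemma 2.2 to $\Phi(\omega,s)=\mathbb E_\omega|Y+cs|^p-|cs|^p$. With $h=(\mathbb E_\omega|Y|^p)^{1/p}\in L^p[0,1]$, the function $|\Phi|$ is at most a constant times $h^p+h|s|^{p-1}$. Uniform integrability therefore follows from Hölder's inequality. The analogue of (4.3) holds for $v_n$.

Let $Z=\sum_{i=1}^lt_iW_i$ be a convex combination of distinct variables from $\{U_j,V_j:j\ge1\}$. Let $w^i$ be the sequence $u$ or $v$, according as $W_i$ is one of the $U_j$ or one of the $V_j$. Repeated use of (4.3) gives, for $x\in L^p[0,1]$,
$$\lim_{m_1}\cdots\lim_{m_l}\Big\|x-\sum t_iw^i_{m_i}\Big\|^p=\mathbb E|x-Z|^p+\sum t_i^p\kappa_{w^i}.$$
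By (4.2), $\mathbb E|x_n-Z|^p$ is nonincreasing in $n$. So it has the same limit along $\{u_n\}$ and $\{v_n\}$, and (4.3) yields
$$\Psi(Z):=\mathbb E\big(|U_0-Z|^p-|V_0-Z|^p\big)=\kappa_v-\kappa_u.$$
By continuity, $\Psi$ is constant on the closed convex hull $\mathcal Z$ of $\{U_j,V_j:j\ge1\}$ in $L^p$. By the conditional law of large numbers in $L^p$, we have $f,g\in\mathcal Z$.

If $p\le2$, then
$$0=\Psi(V_1)-\Psi(U_1)=\int\mathcal E_p(\mu_\omega,\nu_\omega)\,d\omega,$$
and Lemma 2.3 gives $f=g$.

*Step 2.* Let $p=2k+r$, where $k\ge1$ is an integer and $0<r\le2$. Denote the variances of $\mu_\omega$ and $\nu_\omega$ by $\sigma(\omega)^2$ and $\tau(\omega)^2$. Take $Z\in\{U_1,V_1\}$ and $\theta\in(0,1)$, and put
$$Z_\theta=(1-\theta)Z+\theta f,\qquad\zeta_i=U_{i+1}-f\quad(1\le i\le k).$$
Since $2k<p$, Hölder's inequality and dominated convergence show that $s\mapsto\Psi(Z_\theta+\sum s_i\zeta_i)$ is of class $C^{2k}$ on $\mathbb R^k$ and may be differentiated under the expectation. It is constant on the simplex $s_i\ge0$, $\sum s_i\le\theta$, because there the argument of $\Psi$ lies in $\mathcal Z$. Applying $\partial_1^2\cdots\partial_k^2$ at $s=0$, we obtain
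$$\mathbb E\Big[\zeta_1^2\cdots\zeta_k^2\big(|U_0-Z_\theta|^r-|V_0-Z_\theta|^r\big)\Big]=0.$$
Letting $\theta\to0$ and using conditional independence gives
$$\mathbb E\big[\sigma^{2k}(|U_0-Z|^r-|V_0-Z|^r)\big]=0.$$
Subtracting the case $Z=U_1$ from the case $Z=V_1$, we find
$$\int\sigma(\omega)^{2k}\,\mathcal E_r(\mu_\omega,\nu_\omega)\,d\omega=0.$$
By symmetry, the same holds with $\tau$ in place of $\sigma$.

By Lemma 2.3, $\sigma=\tau=0$ almost everywhere on $\{f\ne g\}$. On that set, therefore, $U_0=f$ and $V_0=g$ almost surely. Its complement contributes nothing to $\Psi(g)-\Psi(f)$. Hence
$$0=\Psi(g)-\Psi(f)=2\|f-g\|^p.\qquad\square$$

**Theorem 4.3.** *Let $X$ be a closed subspace of an $L^p$ space, $1<p<\infty$, or a uniformly convex space with Opial's condition. Let $C\subset X$ be closed and convex, and let $T,S:C\to C$ have a common fixed point. Suppose that each of them is modified generalized α-nonexpansive for some $\alpha\in[0,1)$, or satisfies (E), or more generally satisfies (Q). Under (1.3), the sequence (1.2) converges weakly to a common fixed point of $T$ and $S$.*

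*Proof.* By Proposition 3.2, Lemma 4.1 applies in every case. It remains to show that the weak cluster point is unique.

Let $X\subset L^p$. If $m_i(j)\to\infty$ for $1\le i\le l$, then $v_j=\sum t_ix_{m_i(j)}$ defines a member of $\mathcal A$ by Lemma 3.3(i). Thus (4.1) with $w_j=x_n$ gives (4.2), and Lemma 4.2 applies.

Under Opial's condition, two distinct weak cluster points $q,q'\in F$ would give both $\lim\|x_n-q\|<\lim\|x_n-q'\|$ and the reverse inequality. □

**Corollary 4.4.** *Let $C$ be a closed convex subset of $L^p$, $1<p<\infty$, and let $T:C\to C$ satisfy (Q), for instance (E), and have a fixed point. If $\gamma_n\in[a,b]\subset(0,1)$, then the Mann iterates $x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n$ converge weakly to a fixed point of $T$.*

*Proof.* The distance to a fixed point is nonincreasing, so $\{x_n\}$ is a bounded a.f.p.s. by Lemma 2.1(i). Lemma 3.3(i) and (Q) give (4.2). Apply Lemmas 4.2 and 3.3(ii). □

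For $\alpha=0$, orbits can be compared as in [11, 16]. We make this comparison with an a.f.p.s. in place of one fixed point, which allows it to be iterated.

**Theorem 4.5.** *Let $C$ be a closed convex subset of a uniformly convex space. Let $T,S:C\to C$ be modified generalized $0$-nonexpansive mappings with a common fixed point. Under (1.3), the sequence (1.2) converges weakly to a common fixed point.*

*Proof.* *Step 1.* Let $\{u_n\}\in\mathcal A$ and $\varepsilon>0$. For all large $n$,
$$\|Tu_n-Tw\|\le\max\{\|u_n-w\|,\varepsilon\}\qquad(w\in C).$$
Indeed, (1.1) applies if $\|u_n-w\|\ge\|u_n-Tu_n\|$. Over the remaining $w$, the left side tends to $0$ uniformly by (Q). The same holds for $S$. Applying this to $\{x_n\},\{z_n\},\{y_n\}$, we get, for all large $n$,
$$\|x_{n+1}-G_nw\|\le\max\{\|x_n-w\|,\varepsilon\}\qquad(w\in C).\tag{4.4}$$

*Step 2.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $\{v_j\}\in\mathcal A$, $q\in F$ and $t\in(0,1)$, put
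$$\phi(x)=\lim_{j,\mathcal U}\|tx+(1-t)v_j-q\|,\qquad d(x)=\lim_{j,\mathcal U}\|x-v_j\|.$$
By (4.1), $d(x_n)$ decreases to some $d$. We claim that $\phi(x_n)$ converges.

Choose $n_i<m_i$ with $n_i\to\infty$ such that $\phi(x_{n_i})$ tends to the lower limit and $\phi(x_{m_i})$ to the upper limit. Put $H_i=G_{m_i-1}\cdots G_{n_i}$. By (4.1), we can choose $j_i$ so that $w_i=tx_{n_i}+(1-t)v_{j_i}$ satisfies
$$\|H_iw_i-v_{j_i}\|\le\|w_i-v_{j_i}\|+1/i,$$
and so that, for $j=j_i$, the four norms defining $\phi$ and $d$ at $x_{n_i}$ and $x_{m_i}$ are within $1/i$ of their limits.

Then $\|x_{m_i}-v_{j_i}\|\to d$ and $\limsup\|H_iw_i-v_{j_i}\|\le td$. By (4.4), $\limsup\|H_iw_i-x_{m_i}\|\le(1-t)d$. Lemma 2.1(ii) gives
$$H_iw_i-tx_{m_i}-(1-t)v_{j_i}\to0.$$
Since $\|H_iw_i-q\|\le\|w_i-q\|$, the claim follows.

*Step 3.* Let $q,q'\in F$ be weak cluster points of $\{x_n\}$. By Lemma 2.4, there are an infinite set $M$, $c>0$ and $s>1$ with $\|\sum_{n\in A}(x_n-q)\|\le c|A|^{1/s}$ for all finite $A\subset M$. Fix $k\ge2$. We show by induction on $i\le k$ that there are sets $A_j\subset M\cap[j,\infty)$, $j\ge1$, of cardinality $i$ with
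$$\Big\|\sum_{n\in A_j}x_n+(k-i)q'-kq\Big\|\ge k\|q'-q\|-\frac1j.$$

This is trivial for $i=0$. Given such sets for some $i<k$, put
$$v_j=\frac1{k-1}\Big(\sum_{n\in A_j}x_n+(k-i-1)q'\Big),\qquad t=\frac1k.$$
By Lemma 3.3(i), $\{v_j\}\in\mathcal A$. The corresponding function $\phi$ is convex and continuous, and $\phi(q')\ge\|q'-q\|$. Step 2 and weak lower semicontinuity give $\lim\phi(x_n)\ge\|q'-q\|$.

Given $j$, choose $n\in M$ with $n\ge j$ and $k\phi(x_n)>k\|q'-q\|-1/j$. Then $\{n\}\cup A_{j'}$ is the required set for a suitable $j'>n$. This completes the induction.

The case $i=k$ gives $k\|q'-q\|\le ck^{1/s}$ for every $k\ge2$. Hence $q=q'$. □

## 5. An Example of Divergence

**Theorem 5.1.** *Let $\alpha\in(0,1)$. There are a uniformly convex space $X$ isomorphic to $\ell_2$, a closed convex set $C\subset X$, mappings $T,S:C\to C$ and a point $x_0\in C$ such that:*

(i) *$T$ and $S$ satisfy (1.1) for all $x,y\in C$ and have a common fixed point;*

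(ii) *the sequence (1.2) with $\alpha_n=\beta_n=\gamma_n=\frac12$ does not converge weakly.*

We first renorm $\ell_2$ so that a weakly divergent curve moves steadily closer to all points supported far ahead of it. We then add three coordinates, which the two mappings push back and forth. Since $\alpha>0$, this motion makes (1.1) strict by a definite margin. The margin allows $T$ to move the iterates slowly along the curve.

### 5.1. The space and two auxiliary mappings

Let $H=\ell_2$, with norm $|\cdot|$ and orthonormal basis $e_0,e_1,\dots$. Put $\bar u=u-u_0e_0$ and $m_k(u)=u_{k-1}^2+u_k^2+u_{k+1}^2$ for $k\ge2$. Take a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac1{40}]$ and to $1$ on $[\frac1{20},\infty)$. Define
$$\Theta(u)=\chi\Big(\frac{|\bar u|^2}{|u|^2}\Big)\sum_{k\ge2}(-1)^k\frac{u_k^3}{m_k(u)}\,\chi\Big(\frac{m_k(u)}{|\bar u|^2}\Big),$$
where terms with a zero denominator are $0$.

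We have $\sum m_k(u)\le3|\bar u|^2$. So near any unit vector only a uniformly bounded number of terms are nonzero, and the cutoffs keep their denominators bounded below. Thus $\Theta$ is odd, homogeneous of degree one and smooth off $0$, and $\Theta,D\Theta,D^2\Theta$ are bounded on the unit sphere. Also, $\partial_k\Theta(u)=0$ if $u\ne0$, $k\ge1$ and $u_k=0$.

For a small $\varepsilon>0$, depending only on $\alpha$, put
$$Q(u)=\tfrac12\big((u_0-\varepsilon\Theta(u))^2+|\bar u|^2\big),\qquad P=\sqrt{2Q}.$$
Then $D^2Q(u)=I+O(\varepsilon)$ uniformly in $u\ne0$. Hence $Q$ is strongly convex, $P$ is an equivalent uniformly convex norm on $H$, and
$$P(u)=(1+O(\varepsilon))|u|,\qquad\partial_kQ(u)=(1+O(\varepsilon))u_k\quad(k\ge1).\tag{5.1}$$

Let $E$ be the diagonal operator with entries $\varepsilon_0=0$ and $\varepsilon_k=\varepsilon4^{-k^2-k}$ for $k\ge1$. Put
$$R=I-E,\qquad\ell(u)=\sum_{k\ge1}4^{-k}u_k,\qquad L(u)=\sum_{k\ge1}4^{-k}|u_k|.$$
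Splitting $\ell$ into a finite sum and a small tail, we find for each $r>0$ a constant $\kappa(r)$ with
$$r|\ell(u)|\le P(u)+\kappa(r)L(Eu).\tag{5.2}$$

On $X=H\times\mathbb R^3$, define $f_0(u,w)=P(u)$, $f_i(u,w)=|w_i|$ for $i=1,2,3$, and
$$V(u,w)=4L(u)+\sum_{i=1}^3\big(|w_i|+|w_i-\ell(u)|\big),\qquad N=f_0+V.$$
Enumerate the positive rationals as $\{r_j\}$. The norm of $X$ is
$$\|\cdot\|=N+\sum_{i=0}^3\sum_j\lambda_j\max\{N,r_jf_i\},\tag{5.3}$$
where the $\lambda_j>0$ satisfy $\delta:=4\sum\lambda_j(1+r_j)<1-\alpha$. A further smallness condition on them is imposed in Lemma 5.3. This norm is equivalent to the Hilbert norm of $H\times\mathbb R^3$.

**Lemma 5.2.** *The norm (5.3) is uniformly convex.*

*Proof.* Let $\|a_n\|=\|b_n\|=1$ and $\|a_n+b_n\|\to2$. It suffices to show that $a_n-b_n\to0$ along a subsequence. Put $\hat a_n=a_n/N(a_n)$ and $\hat b_n=b_n/N(b_n)$. The scaling factors are bounded, so
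$$\|\hat a_n\|+\|\hat b_n\|-\|\hat a_n+\hat b_n\|\to0.$$
The same then holds for each seminorm occurring as a summand of the norm, including every $f_i$ and every $\max\{N,r_jf_i\}$.

Pass to a subsequence with $f_i(\hat a_n)\to s_i$ and $f_i(\hat b_n)\to s_i'$. If $s_i<s_i'$, choose $r_j$ with $r_js_i<1<r_js_i'$. Then $\max\{2,r_j(s_i+s_i')\}<1+r_js_i'$, a contradiction. By symmetry, $s_i=s_i'$. Lemma 2.1(i), applied in $(H,P)$ and in $\mathbb R$, gives $\hat a_n-\hat b_n\to0$. Normalizing, we get $a_n-b_n\to0$. □

Let
$$K=\{\xi\in H:|\xi_0|\le1,\ |\bar\xi|\le1,\ \xi_k\ge0\text{ for }k\ge1\},\qquad C=K\times\mathbb R^3.$$
For $i=1,2$, let $\psi_i(s)$ be the Lebesgue measure of
$$[0,s]\cap\bigcup_{m\ge1,\ m\equiv i\ (\mathrm{mod}\ 2)}\big[4^{-3^m-1},4^{-3^m}\big],$$
and let $\psi_3(s)=s$. These functions are nondecreasing and $1$-Lipschitz.

Put $\eta_k=4^{-18k-1}$ and $I_k=[16^{-k},4^{1-k}]$. For $k\ge7$,
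$$\psi_i(16^{-k})\ge\eta_k\ \ (i=1,2,3),\quad\text{and one of }\psi_1,\psi_2\text{ is constant on }I_k.\tag{5.4}$$
The first assertion holds because $[2k,18k)$ contains a power $3^m$ with $m$ of either parity. The second holds because $[k-1,2k]$ meets at most one interval $[3^m,3^m+1]$.

Write $h_i=\psi_i\circ\ell$. At a point $(\xi,t)\in C$, to *raise* $t_i$ is to replace it by $\max\{t_i,h_i(\xi)\}$. To *lower* it is to replace it by $\min\{t_i,0\}-\ell(E\xi)$. Define $T_0,S:C\to C$ as follows:

- $T_0$ replaces $\xi$ by $R\xi$, raises $t_1,t_2$ and lowers $t_3$;
- $S$ replaces $\xi$ by $R\xi$, lowers $t_1,t_2$ and raises $t_3$.

Both mappings fix $0$. For a seminorm $\nu$ and a mapping $W$, put
$$\Delta^W_\nu(x,x^*)=\alpha\nu(Wx-x^*)+\alpha\nu(x-Wx^*)+(1-2\alpha)\nu(x-x^*)-\nu(Wx-Wx^*).$$
This expression is additive in $\nu$ and symmetric in $x,x^*$. We omit the subscript for the norm (5.3), so that (1.1) reads $\Delta^W\ge0$.

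**Lemma 5.3.** *If $\varepsilon$ and the $\lambda_j$ are small enough, then the following hold for $x=(\xi,t)$ and $x^*=(\xi^*,t^*)$ in $C$.*

(i) *$\Delta^{T_0}(x,x^*)\ge0$ and $\Delta^S(x,x^*)\ge0$.*

(ii) *If $k\ge7$, $\ell(\xi)\in I_k$, $\ell(\xi^*)\ge16^{-k}$ and $\frac14\le t_i/h_i(\xi)\le\frac34$ for $i=1,2,3$, then $\Delta^{T_0}(x,x^*)\ge\frac14\alpha(1-\alpha)\eta_k$.*

*Proof.* Let $W\in\{T_0,S\}$ and $x-x^*=(u,w)$. We estimate the parts of the norm separately.

*The seminorm $f_0$.* Put $\varphi(s)=P(u-sEu)$ and $g_0=\varphi(0)-\varphi(1)$. For $u\ne0$ and $0\le s\le1$, (5.1) gives
$$-\varphi'(s)=(1+O(\varepsilon))\sum_k\varepsilon_ku_k^2/|u|.$$
So $\varphi$ is nonincreasing and $\varphi(0)-\varphi(\frac12)=(\frac12+O(\varepsilon))g_0$. By the triangle inequality, for small $\varepsilon$,
$$\Delta^W_{f_0}\ge2\alpha\varphi(\tfrac12)+(1-2\alpha)\varphi(0)-\varphi(1)\ge\tfrac{1-\alpha}2g_0.$$

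*The seminorm $V$.* Let $J$ be the closed interval with endpoints $0$ and $\ell(u)$. Then
$$|s|+|s-\ell(u)|=|\ell(u)|+2\operatorname{dist}(s,J).$$
Define
$$\tilde w_i=\begin{cases}\max\{t_i,h_i(\xi)\}-\max\{t_i^*,h_i(\xi^*)\},&\text{if $W$ raises }t_i,\\ \min\{t_i,0\}-\min\{t_i^*,0\},&\text{if $W$ lowers }t_i.\end{cases}$$
Both $0$ and $h_i(\xi)-h_i(\xi^*)$ belong to $J$, so $\tilde w_i$ lies between $w_i$ and a point of $J$. Thus
$$g_i:=\operatorname{dist}(w_i,J)-\operatorname{dist}(\tilde w_i,J)\ge0.$$
The vector $Wx-Wx^*$ is obtained from $(u,\tilde w)$ by replacing $u$ by $Ru$ and subtracting $\ell(Eu)$ from the lowered coordinates. This decreases $4L(u)$ by $4L(Eu)$ and increases each of the other three summands of $V$ by at most $L(Eu)$. Hence
$$V(x-x^*)-V(Wx-Wx^*)\ge2(g_1+g_2+g_3)+L(Eu).$$

For real $s,s^*,a,b$ with $ab\ge0$, the number
$$|s+a-s^*|+|s-s^*-b|-|s-s^*|-|s+a-s^*-b|$$
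is twice the length of the intersection of the segments from $s$ to $s+a$ and from $s^*$ to $s^*+b$. The seminorm $V$ is a positive combination of the moduli of the functionals $\xi_k$ ($k\ge1$), $t_i$ and $t_i-\ell(\xi)$. The increment of each of these under $W$ has a constant sign on $C$.

Let $\omega_i$ be the length of the intersection of the segments travelled by $t_i$ and $t_i^*$. It follows that
$$\Delta_V^W\ge2\alpha\sum_{i=1}^3\omega_i+(1-\alpha)\big(V(x-x^*)-V(Wx-Wx^*)\big).$$
With $\Lambda=g_0+g_1+g_2+g_3+L(Eu)$, we conclude that
$$\Delta_N^W\ge\tfrac{1-\alpha}2\Lambda,\qquad\Delta^W_N\ge2\alpha(1-\alpha)\sum_{i=1}^3(\omega_i+g_i).\tag{5.5}$$

*The seminorms $\nu=\max\{N,rf_i\}$.* Put $\zeta_s=(1-s)(x-x^*)+s(Wx-Wx^*)$ for $0\le s\le1$. We pass from $\zeta_0$ to $\zeta_s$ in two moves.

The first replaces $w$ by $w+s(\tilde w-w)$. It leaves $f_0$ unchanged and changes $N$ by at most $2\Lambda$. For $i\ge1$, the coordinate $w_i$ travels a distance at most $g_i$ outside $J$. While it is in $J$, (5.2) gives $N\le\nu\le N+\kappa(r)\Lambda$.

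The second move replaces $u$ by $u-sEu$ and subtracts $s\ell(Eu)$ from the lowered coordinates. It changes $f_0$ by at most $g_0$, and each of $V,f_1,f_2,f_3$ by at most $7L(Eu)$.

Therefore $|\nu(\zeta_s)-\nu(\zeta_0)|\le\kappa'(r)\Lambda$, with $\kappa'(r)$ independent of $x,x^*,s$. By the triangle inequality,
$$\Delta^W_\nu\ge2\alpha\nu(\zeta_{1/2})+(1-2\alpha)\nu(\zeta_0)-\nu(\zeta_1)\ge-3\kappa'(r)\Lambda.$$
We require that $12\sum\lambda_j\kappa'(r_j)\le(1-\alpha)/4$. Then $\Delta^W\ge\frac12\Delta_N^W\ge0$, which proves (i).

For (ii), suppose first that $\ell(u)\ge0$. Then $\ell(\xi^*)\in I_k$, so by (5.4) there is $i\in\{1,2\}$ with $h_i(\xi)=h_i(\xi^*)=:h$. In each of the cases $t_i^*\le t_i$, $t_i<t_i^*\le h$ and $t_i^*>h$, the definitions give
$$\omega_i+g_i\ge h-t_i\ge\eta_k/4.$$
If $\ell(u)<0$, then each of the cases $t_3^*\ge t_3$, $0\le t_3^*<t_3$ and $t_3^*<0$ gives
$$\omega_3+g_3\ge t_3\ge\eta_k/4.$$
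Now (ii) follows from (5.5) and $\Delta^{T_0}\ge\frac12\Delta^{T_0}_N$. □

### 5.2. The orbit

For $0\le\tau\le\pi/2$, put
$$a_k(\tau)=\cos\tau\,e_k+\sin\tau\,e_{k+1}+\varepsilon(-1)^k(\cos^3\tau-\sin^3\tau)e_0.$$
Let $k_0$ be a large integer, chosen after $\varepsilon$ and the $\lambda_j$. For $k\ge k_0$, define
$$\Gamma_k(\tau)=\rho_k\exp(-2^{-k}\tau)\,a_k(\tau),\qquad\rho_{k_0}=\tfrac34,\quad\rho_{k+1}=\rho_k\exp(-2^{-k-1}\pi).$$
Then $\Gamma_k(\pi/2)=\Gamma_{k+1}(0)$, and $\rho_k\ge\frac12$ for all $k$.

**Lemma 5.4.** *Let $\varepsilon$ be small enough. If $v\in K$, $v_1=\dots=v_{k+2}=0$ and $u=\Gamma_k(\tau)-v$, then $DP(u)\Gamma_k'(\tau)\le-2^{-k}/15$.*

*Proof.* Fix $\rho\in[\frac12,\frac34]$ and consider $u=\rho a_k(\tau)-v$. We have
$$|u_0|\le2,\qquad|\bar u|^2=\rho^2+|\bar v|^2,\qquad m_k(u)=m_{k+1}(u)=\rho^2.$$
So in $\Theta(u)$ the outer cutoff and the cutoffs with indices $k$ and $k+1$ equal $1$. The two corresponding terms add up to $(-1)^k\rho(\cos^3\tau-\sin^3\tau)$, and the other terms do not depend on $\tau$. Hence $Q(u)$ does not depend on $\tau$, that is, $DP(u)a_k'(\tau)=0$.

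By (5.1), $DQ(u)(\rho a_k(\tau))=\rho^2+O(\varepsilon)\ge\frac15$, while $P(u)\le3$. Since $\Gamma_k'=\rho a_k'-2^{-k}\rho a_k$ with $\rho=\rho_k\exp(-2^{-k}\tau)$, the lemma follows. □

Divide the parameter interval of $\Gamma_k$ into $4^{k^2}$ steps of length $\sigma_k=\frac\pi24^{-k^2}$. Let $c_0,c_1,\dots$ be the successive division points on the arcs $\Gamma_{k_0},\Gamma_{k_0+1},\dots$. We say that $n$ has *stage* $k$ if $c_n=\Gamma_k(\tau)$ and $c_{n+1}=\Gamma_k(\tau+\sigma_k)$.

From now on, $k$ denotes the stage of $n$. The symbols $O$ and $o$ refer to $k\to\infty$, uniformly in $n$ and $k_0$. Any inequality derived from them for large $k$ therefore holds for all $n$ once $k_0$ is large.

Put $B=R(3I+R)/8$ and $A=B(I+R)$, and define vectors in $H$ by
$$b_n=A^n\sum_{j\ge k_0}4^{-j}e_j,\qquad\xi^n=c_n+b_n,\qquad d_n=B^{-1}(c_{n+1}-Ac_n).$$
Then $\xi^{n+1}=A\xi^n+Bd_n$. The $j$-th diagonal entry of $A$ lies in $[1-2\varepsilon_j,1-\varepsilon_j]$, and that of $B$ is $\frac12+O(\varepsilon_j)$. Since $\varepsilon_k=O(4^{-k}\sigma_k)$,
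$$d_n\in\operatorname{span}\{e_0,e_k,e_{k+1}\},\qquad d_n=2\sigma_k\big(\Gamma_k'(\tau)+O(4^{-k})\big).\tag{5.6}$$

As $n\le2\cdot4^{k^2}$, the $j$-th coordinate of $b_n$ is at least $4^{-j}/2$ for $j\ge k$. If $k_0\le j\le k-2$, then $n\ge4^{(k-1)^2}$, so this coordinate is at most $4^{-j}\exp(-\varepsilon4^{k-1})$. Consequently,
$$|b_n|=O(4^{-k}),\quad\ell(b_n)=O(16^{-k}),\quad\ell(\xi^n)\in I_k,\quad|E\xi^n|+|d_n|=o(\eta_k).\tag{5.7}$$
These estimates show that $\xi^n$ and $R\xi^n+d_n$ lie in $K$. In particular, the coordinates $k$ and $k+1$ of $Rb_n$ exceed $|d_n|$.

Starting from $x_0=\big(\xi^0,(\frac12h_i(\xi^0))_{i=1}^3\big)$, define points of $C$ by
$$z_n=\tfrac12\big(x_n+T_0x_n+(d_n,0)\big),\quad y_n=\tfrac12(z_n+Sz_n),\quad x_{n+1}=\tfrac12(Sz_n+T_0y_n).\tag{5.8}$$
By induction, the $H$-component of $x_n$ is $\xi^n$. By (5.7), the $H$-components of $z_n,y_n,x_{n+1}$ are $\xi^n+o(\eta_k)$. Since $h_i(\xi^n)\ge\eta_k$, all values of $h_i$ occurring in this step are $(1+o(1))h_i(\xi^n)$, and all shifts $\ell(E\,\cdot)$ are $o(h_i(\xi^n))$.

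Suppose that the coordinate $t_i$ of $x_n$ is $\theta h_i(\xi^n)$, with $\theta\in[\frac14,\frac34]$. In units of $h_i(\xi^n)$, its subsequent values are as follows, up to $o(1)$ uniformly in $\theta$.

| | $z_n$ | $Sz_n$ | $y_n$ | $T_0y_n$ | $x_{n+1}$ |
|---|---|---|---|---|---|
| $i=1,2$ | $(1+\theta)/2$ | $0$ | $(1+\theta)/4$ | $1$ | $1/2$ |
| $i=3$ | $\theta/2$ | $1$ | $(2+\theta)/4$ | $0$ | $1/2$ |

By induction, the ratios $t_i/h_i(\xi)$ are within $\frac1{100}$ of $\frac12$ at every $x_n$, and $t_1/h_1(\xi)$ is within $\frac1{100}$ of $\frac38$ at every $y_n$. Thus $y_n\ne x_m$ for all $n,m$. The $x_n$ are also nonzero and pairwise distinct, as one sees from a sufficiently remote coordinate of the vectors $b_n$.

### 5.3. Proof of Theorem 5.1

Define $T:C\to C$ by $Tx_n=T_0x_n+(d_n,0)$ for all $n$, and $T=T_0$ elsewhere. Then $T0=S0=0$, and (5.8) is the process (1.2) with all controls equal to $\frac12$.

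At the first index of stage $k$, the $e_0$-coordinate of $x_n$ is $\varepsilon(-1)^k\rho_k$, with $\rho_k\ge\frac12$. Hence $\{x_n\}$ does not converge weakly.

By Lemma 5.3(i) and symmetry, it remains to prove that $\Delta^T(x_n,x^*)\ge0$ for $x^*=(\xi^*,t^*)\ne x_n$. If $x^*=x_m$, we may assume that $m>n$, and we put $d^*=d_m$. Otherwise we put $d^*=0$. The estimates below are uniform in $x^*$.

*Case 1: $\ell(\xi^*)\ge16^{-k}$.* We have
$$|\Delta^T(x_n,x^*)-\Delta^{T_0}(x_n,x^*)|=O(|d_n|+|d^*|)=O(\sigma_k)=o(\eta_k).$$
So $\Delta^T(x_n,x^*)>0$ by Lemma 5.3(ii).

*Case 2: $\ell(\xi^*)<16^{-k}$.* By (5.7), $x^*$ is not an iterate of stage $k$. Therefore $|d^*|=O(\sigma_{k+1})=O(16^{-k}\sigma_k)$.

Let $v$ be obtained from $\xi^*$ by setting the coordinates $1,\dots,k+2$ to zero. Then $|\xi^*-v|\le4^{k+2}\ell(\xi^*)=O(4^{-k})$, and also $|R\xi^*-v|=O(4^{-k})$. Put
$$u=c_n-v,\qquad\mu=-2\sigma_kDP(u)\Gamma_k'(\tau).$$
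By Lemma 5.4, $\mu\ge2^{-k}\sigma_k/8$. In particular, $4^{-k}\sigma_k=o(\mu)$ and $|d^*|=o(\mu)$.

Let $a$ be either $T_0x_n-x^*$ or $T_0x_n-T_0x^*$. Its $H$-component is $u+O(4^{-k})$. We have $|u|\ge\frac12$, and $D^2P$ is bounded on $\{|\cdot|\ge\frac14\}$. By (5.6), adding $(d_n,0)$ to $a$ therefore decreases $f_0$ by $(1+o(1))\mu$. It changes $V$ by $O(L(d_n))=o(\mu)$, so it also decreases $N$ by $(1+o(1))\mu$. It leaves $f_1,f_2,f_3$ unchanged. By (5.3),
$$(1+o(1))\mu\le\|a\|-\|a+(d_n,0)\|\le(1+\delta+o(1))\mu.$$

We use the upper bound for $a=T_0x_n-x^*$ and the lower bound for $a=T_0x_n-T_0x^*$. This gives
$$\Delta^T(x_n,x^*)\ge\Delta^{T_0}(x_n,x^*)+\big(1-\alpha(1+\delta)+o(1)\big)\mu>0,$$
because $\alpha(1+\delta)<\alpha(2-\alpha)<1$. □

Theorems 4.5 and 5.1 together give the following.

**Corollary 5.5.** *For $\alpha\in[0,1)$, the following are equivalent.*

(i) *In every uniformly convex space, the process (1.2) with controls (1.3) converges weakly for every pair of modified generalized α-nonexpansive self-mappings of a closed convex set that have a common fixed point.*

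(ii) *$\alpha=0$.*

**Remark 5.6.** The norm (5.3) is not smooth, and the example uses two different mappings. For $\alpha>0$, we do not decide whether divergence can occur with $S=T$, or in a uniformly convex space with a Fréchet differentiable norm.
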